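# The derivative-free RMIL projection method can miss the support and lose linear convergence in sparse signal restoration

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Fang's derivative-free RMIL projection method, with initial steplength one, on the monotone equation for $l_1$-regularized least squares. Fix a relaxation factor $\gamma$ and a backtracking factor $\rho$ with $\gamma\rho\ne1$. Suppose that $\|A\|\le1$, that the solution is strictly complementary, and that its active columns are sufficiently short and well conditioned. We prove that, from an open set of starting points, the iterates never settle on the support and the error is $\exp(-\Theta(\sqrt k))$. Accuracy $\epsilon$ then costs $\Theta(\log^2(1/\epsilon))$ iterations. When $\gamma\rho>1$, deleting the RMIL term removes both defects on this set. When $\gamma\rho<1$, as for the published parameters, both defects occur from the standard starting point $A^Tb$ in a random model with fixed sparsity and a small sampling ratio, with an explicit asymptotic bound on the probability.

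**Keywords:** nonlinear monotone equations; conjugate gradient method; support identification; lower bound; signal recovery

**Mathematics Subject Classification:** 90C56, 90C30, 65K05

## 1. Introduction

We consider the sparse restoration problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\tau\|x\|_1,\qquad A\in\mathbb R^{m\times n},\quad \tau>0. \tag{1.1}$$

The splitting $x=u-v$, $z=(u,v)\ge0$ used by Figueiredo, Nowak and Wright [2] turns (1.1) into a quadratic program. Its optimality condition is

$$F(z)=\min\{z,Hz+c\}=0,\qquad z\in\Omega=\mathbb R^{2n}_+, \tag{1.2}$$

where

$$H=\begin{pmatrix}A^TA&-A^TA\\-A^TA&A^TA\end{pmatrix},\qquad c=\begin{pmatrix}\tau\mathbf 1-A^Tb\\ \tau\mathbf 1+A^Tb\end{pmatrix}.$$

Xiao, Wang and Hu [3] and Xiao and Zhu [5] treated (1.2) with the hyperplane projection technique of Solodov and Svaiter [4]. It has since become a standard application of derivative-free conjugate gradient methods. Fang [1] combined this technique with the RMIL coefficient of Rivaie *et al.* [6] and a line search of the kind used by Li and Li [7]. The paper [1] establishes $\liminf_k\|F(z_k)\|=0$ and applies the method to (1.2), with a matrix having orthonormal rows, $m\ll n$, and $x_0=A^Tb$.

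Much more is known for other first-order methods. Burke and Moré [8] showed that gradient projection identifies the active constraints of a nondegenerate solution after finitely many steps. Hale, Yin and Zhang [9] proved finite identification and linear convergence for iterative shrinkage under nondegeneracy, and Liang, Fadili and Peyré [10] covered inertial variants. Tseng [11] and Solodov and Tseng [12] obtained linear rates for extragradient and projection-type methods on affine monotone variational inequalities. Identification is known to fail for the proximal stochastic gradient method, because of sampling noise [13]. We know of no earlier result that decides identification, or gives a sharp rate, for the method of [1] on (1.2).

We show that neither finite identification nor linear convergence can be added to the theorem of [1]. Throughout, the initial steplength is $s=1$, the parameters satisfy $\gamma\rho\ne1$, and the problem satisfies Assumption 3.1. That assumption asks for $\|A\|\le1$, strict complementarity, and sufficiently short, well-conditioned active columns.

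- If the solution has $r$ nonzero entries, there is an open set of starting points, of lower density at least $2^{-r}$ at the solution, from which identification fails and the error is $\exp(-\Theta(\sqrt k))$. For $\gamma\rho>1$, the method without the RMIL term identifies the support and converges linearly from the same points (Theorem 3.5).
- From any starting point, the iterates can stay on the optimal face near the solution only if the search direction has exactly zero component off that face (Theorem 3.6).
- For $\gamma\rho<1$, consider an asymptotic version of the random experiment in [1], with fixed sparsity, bounded noise and small $m/n$. With a probability that we bound from below, no iterate has a single zero entry and the error is $\exp(-\Theta(\sqrt k))$. For spikes of equal magnitude this probability tends to one. On the same event, gradient projection finds the support in one step (Theorem 4.1).

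The reason is that a unit step barely changes the coordinates that should vanish. These are reduced by the shorter steps. However, the line search keeps accepting unit steps of geometrically decreasing effect, and about $\log(1/\|F\|)$ of them pass between two shorter steps.

Section 2 recalls the method. Section 3 contains the convergence analysis, Section 4 treats the random model, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean and spectral norms, $a_i$ for the columns of $A$, and $x_k=u_k-v_k$ for the signal represented by $z_k$.

## 2. Algorithm

The following is Algorithm 2.1 of [1] with $s=1$, written with $F_k=F(z_k)$.

**Algorithm 2.1.**

**Step 0:** Take $\sigma>0$, $\rho\in(0,1)$, $\gamma\in(0,2)$ and $z_0\in\Omega$. Put $d_0=-F_0$ and $k=0$.

**Step 1:** Let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ for which $G_k=F(z_k+\alpha_kd_k)$ satisfies

$$-G_k^Td_k\ge\sigma\alpha_k\|G_k\|\|d_k\|^2. \tag{2.1}$$

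**Step 2:** Put

$$z_{k+1}=P_\Omega[z_k-\lambda_kG_k],\qquad \lambda_k=-\gamma\alpha_k\frac{G_k^Td_k}{\|G_k\|^2}.$$

**Step 3:** Put $d_{k+1}=-F_{k+1}+\beta_{k+1}(d_k+\chi_{k+1}F_{k+1})$, where

$$\beta_{k+1}=\frac{F_{k+1}^T(F_{k+1}-F_k)}{\|d_k\|^2},\qquad \chi_{k+1}=-\frac{F_{k+1}^Td_k}{\|F_{k+1}\|^2}.$$

Increase $k$ by one and return to Step 1.

In [1] the run stops when $\|F_k\|<\epsilon$, or when the accepted trial point is feasible and $\|G_k\|<\epsilon$. We study the infinite run and estimate both quantities. The parameters reported in [1] are $s=1$, $\sigma=10^{-4}$, $\rho=0.55$ and $\gamma=1.2$.

We write

$$\kappa=\gamma\rho,\qquad w_k=d_k+F_k,$$

and assume $\kappa\ne1$. The RMIL term $w_k$ is orthogonal to $F_k$, so $\|d_k\|\ge\|F_k\|$. A step is a *unit step* if $\alpha_k=1$, and a *short step* otherwise.

We use one result from [1, Lemma 3.1]. For any monotone Lipschitz map with a zero $z^*$ in the closed convex constraint set,

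$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-\gamma(2-\gamma)\sigma^2\|\alpha_kd_k\|^4. \tag{2.2}$$

## 3. Convergence analysis

**Assumption 3.1.**

1. $\|A\|\le1$.
2. Problem (1.1) has a solution $x^*$ with support $S$, where $1\le r=|S|<n$, and $|a_i^T(Ax^*-b)|<\tau$ for $i\notin S$.
3. The eigenvalues of $Q=A_S^TA_S$ lie in $[3\mu/4,\mu]$ for some $0<\mu\le\bar\mu$.

Here $\bar\mu>0$ depends only on $\gamma$ and $\rho$, and is small enough for the finitely many estimates below. Constants in $O(\cdot)$ also depend only on $\gamma$ and $\rho$. Constants in $\Theta(\cdot)$ may depend on all the data. Short columns are natural when $m\ll n$, since the mean squared column norm of a matrix with orthonormal rows is $m/n$.

We have $F(z)=z-P_\Omega[(I-H)z-c]$ and $\|I-H\|\le1$. Hence $F$ is monotone and 2-Lipschitz. Changing the sign of a column only exchanges $u_i$ and $v_i$, so we assume $x_S^*>0$.

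Let $z^*=(x^*,0)$. Let $B$ index the variables $u_i$ with $i\in S$, and let $N$ index all the others. The polyhedron

$$\mathcal P=\{z:\ (Hz+c)_B\le z_B,\ \ z_N\le(Hz+c)_N\}$$

is a neighborhood of $z^*$, and on it

$$F(z)=M(z-z^*),\qquad M=\begin{pmatrix}Q&H_{BN}\\0&I\end{pmatrix},\qquad \|H_{BN}\|\le\sqrt{2\mu}.$$

Thus $M$ is monotone and invertible, with $\|M\|\le2$. The solution set is convex and $z^*$ is isolated in it, so the solution is unique.

The *model run* is Algorithm 2.1 applied to the map $M(z-z^*)$ and the set $\{z:z_N\ge0\}$. It equals the true run if its iterates and trial points lie in $\mathcal P$ and its iterates have $z_B>0$. Lemmas 3.1–3.4 concern the model run. We omit the iteration index where possible and mark the next iteration by $+$.

Let $e_1,\dots,e_r$ be orthonormal eigenvectors of $Q$, extended by zero on $N$, with eigenvalues $\mu_1,\dots,\mu_r$. Given $z_0\in\Omega$ with $z_{0,N}\ne0$, let $h$ be the unit vector in the direction of

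$$\big((I-Q)^{-1}H_{BN}z_{0,N},\ z_{0,N}\big).$$

Then $Mh=h$ and $\|h_B\|\le2\sqrt\mu$. The errors, residuals and directions of the model run stay in the span of $e_1,\dots,e_r,h$. We write

$$F=\ell+ph,\qquad \ell=\sum_{j=1}^r\ell_je_j,\qquad V=\|\ell\|+p.$$

Since $z-z^*=Q^{-1}\ell+ph$, we have $p\ge0$ and

$$z_{k,N}=\frac{p_k}{p_0}z_{0,N},\qquad \frac23V\le\|F\|\le V,\qquad \frac V3\le\|z-z^*\|\le\frac{2V}\mu. \tag{3.1}$$

Put $\eta_j=|e_j^Th|$ and $\eta=\min_j\eta_j$.

**Assumption 3.2.** The point $z_0\in\Omega$ has $z_{0,N}\ne0$ and satisfies:

1. $(e_j^T\ell)(e_j^Th)<0$ for $j=1,\dots,r$;
2. $\sigma V_0\le\sqrt\mu$ if $\kappa<1$, and $\sigma V_0\le\eta\sqrt\mu$ if $\kappa>1$.

We orient $e_j$ so that $e_j^Th=-\eta_j$. Then initially $\ell_j>0$.

A state $(z,d)$ is *positive* if $p$ and all $\ell_j$ are positive. For a positive state, define $t_0,\dots,t_r$ by

$$w=\omega+\nu h,\qquad \omega=\sum_{j=1}^rt_j\ell_je_j,\qquad \nu=t_0p,$$

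and put

$$T=\max_{0\le j\le r}|t_j|,\qquad D=\sum_{j=1}^r(1-\mu_j)\ell_j^2,\qquad R=\frac pD\sum_{j=1}^r(1-\mu_j)\eta_j\ell_j.$$

Because $\eta\|\ell\|\le\sum_j\eta_j\ell_j\le2\sqrt\mu\|\ell\|$, we have

$$(1-\mu)\frac{\eta p}{\|\ell\|}\le R\le\frac{2\sqrt\mu\,p}{(1-\mu)\|\ell\|}. \tag{3.2}$$

Regard $p$ as coordinate $0$ of $F$, and set $\mu_0=1$. The residuals at $z+\alpha d$ and at $z-\lambda G$ are obtained by multiplying coordinate $j$ of $F$ by

$$g_j=1-\alpha\mu_j(1-t_j)\qquad\text{and}\qquad q_j=1-\lambda\mu_jg_j, \tag{3.3}$$

respectively. If all $q_j$ are positive, the projection is inactive, the next state is positive, and

$$t_j^+=\beta^+\Big(\chi^+-\frac{1-t_j}{q_j}\Big). \tag{3.4}$$

The relation $w^TF=0$ reads $\nu h^TF=-\omega^TF$. It gives

$$|\nu|\le3T\|\ell\|. \tag{3.5}$$

This is immediate if $p\le3\|\ell\|$, and otherwise follows from $h^TF\ge\|F\|/2$. The same relation gives

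$$\nu=O(\sqrt\mu\|\ell\|),\quad t_0=O(\mu)\qquad\text{if }\ \|\ell\|=O(\sqrt\mu\,p)\ \text{ and }\ \max_{j\ge1}|t_j|\le1, \tag{3.6}$$

because then $\|F_B\|=O(\sqrt\mu\,p)$ and $h^TF\ge p/2$.

We call a positive state

- *calm* if $T\le\sqrt\mu$;
- *stalling* if $R<1$ and $T\le\mu(1-R)/8$;
- *loaded* if $\kappa<1$, $\|\ell\|\le10\sqrt\mu\,p/(1-\kappa)$, and $-\kappa\le t_j\le0$ for $j\ge1$.

Assumptions 3.1 and 3.2 are in force in the next four lemmas.

**Lemma 3.1.** *In a calm or loaded state, put $G=F+Md$, $\Gamma=-G^Td/D$ and $\Sigma=\sigma\|G\|\|d\|^2/D$, so that the unit step is accepted exactly when $\Gamma\ge\Sigma$. Then $G=\ell+O(\sqrt\mu\|\ell\|)$, $\|d\|=(1+O(\mu))\|F\|$, and*

$$\frac{\sigma V}3\le\Sigma\le\frac{2\sigma V^2}{\|\ell\|}\le\frac{4(1+R)\sigma V}\eta. \tag{3.7}$$

*Moreover,*

$$\Gamma=1-R+O(T(1+R))\quad\text{in a calm state}, \tag{3.8}$$

$$1-(1+\kappa)R-O(\sqrt\mu)\le\Gamma\le3-R+O(\sqrt\mu)\quad\text{in a loaded state}. \tag{3.9}$$

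*Proof.* We have

$$G=(I-Q)\ell+Q\omega+\nu h=(I-Q)(\ell-\omega)+w.$$

By (3.5) or (3.6), $\nu=O(\sqrt\mu\|\ell\|)$ and $\|w\|=O(\sqrt\mu V)$. This proves the estimates for $G$ and $d$. Hence $\Sigma=(1+O(\sqrt\mu))\sigma\|F\|^2/\|\ell\|$, and (3.7) follows from (3.1) and (3.2).

Since $w^TF=0$ and $e_j^TF=\ell_j-p\eta_j$,

$$-G^Td=\sum_{j=1}^r(1-\mu_j)(1-t_j)\ell_j(\ell_j-p\eta_j)-G^Tw.$$

In a calm state $G^Tw=O(TD)$, which gives (3.8). In a loaded state $G^Tw=\sum_{j\ge1}t_j\ell_j^2+O(\sqrt\mu D)$, so

$$-G^Td=\sum_{j=1}^r(1-\mu_j)\big[(1-2t_j)\ell_j^2-(1-t_j)p\eta_j\ell_j\big]+O(\sqrt\mu D).$$

The bounds $-\kappa\le t_j\le0$ now give (3.9). □

**Lemma 3.2.** *Suppose that a unit step is accepted in a calm or loaded state.*

1. *We have $R\le4$, $\lambda=O(1)$, and $q_j=1+O(\sqrt\mu)$ for all $j$. The next state is positive with $T^+=O(\mu)$. If $T=O(\mu)$, then $T^+=O(\lambda\mu^2)$.*
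2. *If $T\le\mu/8$, then $T^+\le\mu/8$ and*
$$1-2\lambda\mu\le\frac{V^+}V\le1,\qquad 1+\frac{\lambda\mu}4\le\frac{R^+}R\le1+2\lambda\mu. \tag{3.10}$$
3. *If the state is stalling, so is the next one, and*
$$1-5\mu\le\frac{1-R^+}{1-R}\le1-\frac{\gamma\mu R}5. \tag{3.11}$$

*Proof.* (1) Acceptance gives $\Gamma>0$. By Lemma 3.1, $R\le4$ and $\lambda=\gamma\Gamma(1+O(\sqrt\mu))=O(1)$. Formula (3.3) becomes

$$q_0=1-\lambda t_0,\qquad q_j=1-\lambda\mu_j(1+O(\mu))\quad(j\ge1).$$

Put $E=\lambda(\mu+|t_0|)=O(\sqrt\mu)$. Then $\|F^+-F\|=O(E\|F\|)$, so $\beta^+=O(E)$. Using $F^Td=-\|F\|^2$, we also get $\chi^+=1+O(E)$. By (3.4),

$$T^+=O(E(E+T))=O\big(\lambda(\mu+|t_0|)(\mu+T)\big).$$

This proves (1), since $t_0=O(\mu)$ in a loaded state.

(2) The bound on $T^+$ follows from (1). All $q_j$ are at least $1-2\lambda\mu$. Also $\|\ell^+\|\le(1-\lambda\mu/2)\|\ell\|$, while (3.5) gives $p^+\le p+\frac38\lambda\mu\|\ell\|$. This proves the bounds on $V^+$.

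The ratio $R^+/R$ equals $q_0$ times a weighted mean of $q_1,\dots,q_r$, divided by a weighted mean of their squares. All weights are positive. Therefore

$$-\frac18-1+\frac32-O(\mu)\le\frac{\log(R^+/R)}{\lambda\mu}\le\frac18-\frac34+2+O(\mu),$$

which completes (3.10).

(3) By (3.8), $\lambda=\gamma(1-R)(1+O(\sqrt\mu))$. Inserting this in (3.10) gives (3.11). Finally,

$$T^+=O(\mu^2(1-R))\le\mu(1-R^+)/8. \qquad\square$$

**Lemma 3.3.** *Suppose that the unit step is rejected in a calm or loaded state with $V\le V_0$. Then $\alpha=\rho$. If $\sigma V\le\eta\sqrt\mu$, then $R>1/4$. Furthermore:*

1. *If $\kappa<1$, the next state is loaded, and both $V^+/V$ and $R^+/R$ equal $1-\kappa+O(\sqrt\mu)$.*
2. *If $\kappa>1$, then $p^+=0$. The following step is a unit step, and leads to a positive state with $T=O(\mu)$ and $\gamma\eta^2/2\le R\le9\mu$. Both new values of $V$ lie between $c'\mu\eta V$ and $O(\sqrt\mu V)$, where $c'=c'(\gamma,\rho)>0$.*

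*Proof.* If $R\le1/4$, then $\Gamma\ge1/3$, so rejection gives $\Sigma>1/3$. By (3.7), this is impossible when $\sigma V\le\eta\sqrt\mu$, and in general it implies $\|\ell\|\le6\sigma V^2\le6\sqrt\mu V$. If $R>1/4$, we use (3.2). In both cases,

$$\|\ell\|\le9\sqrt\mu\,p. \tag{3.12}$$

By (3.6), $t_0=O(\mu)$. For $\alpha=\rho$, each of $F$, $-d$ and $G/(1-\rho)$ therefore equals $p(h+O(\sqrt\mu))$. Since $\sigma p\le\sqrt\mu$, the test (2.1) holds, and

$$\lambda=\frac\kappa{1-\rho}+O(\sqrt\mu),\qquad q_0=1-\kappa+O(\sqrt\mu),\qquad 1-O(\mu)\le q_j<1\quad(j\ge1).$$

(1) All $q_j$ are positive. The estimates for $V^+$, $R^+$ and $\|\ell^+\|/p^+$ follow from the last display and (3.12). Moreover,

$$\beta^+=-\kappa(1-\kappa)+O(\sqrt\mu),\qquad \chi^+=(1-\kappa)^{-1}+O(\sqrt\mu).$$

Thus (3.4) gives

$$t_j^+=-\kappa\big(\kappa+(1-\kappa)t_j\big)+O(\sqrt\mu)\qquad(j\ge1).$$

As $-\kappa\le t_j\le\sqrt\mu$, this number is within $O(\sqrt\mu)$ of $[-\kappa^2,-\kappa^3]$. It therefore lies in $[-\kappa,0]$.

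(2) Now $q_0<0$, so the projection sets $z_N$ to zero and leaves $z_B$ unchanged. Hence

$$p^+=0,\qquad \ell_j^+=q_j\ell_j+|q_0|p\mu_j\eta_j\ge\ell_j/2. \tag{3.13}$$

Together with (3.12), this gives the bounds on $V^+$.

Put $J=\sum_j\eta_j\ell_j^+$, so that $\eta\|\ell^+\|\le J\le2\sqrt\mu\|\ell^+\|$. Assumption 3.2(2) gives $R>1/4$, and so

$$\sum_j\ell_j^+\ell_j\le\|\ell\|^2+O(\mu)\,p\sum_j\eta_j\ell_j=O(pJ).$$

It follows that

$$(F^+)^T(F^+-F)=\sum_j\ell_j^+\big[(q_j-1)\ell_j+(1+|q_0|\mu_j)p\eta_j\big]=(1+O(\mu))pJ.$$

Thus $\beta^+=(1+O(\sqrt\mu))J/p=O(\mu)$. Since $\|d_B\|=O(\sqrt\mu\,p)$, we have $\chi^+=O(\sqrt\mu\,p/\|\ell^+\|)$, and hence $\beta^+\chi^+=O(\mu)$. The vector $w^+=\beta^+(d+\chi^+F^+)$ consequently has $e_j$-coordinate $O(\mu)\ell_j^+$ and $h$-coordinate

$$\nu^+=-\beta^+(1-t_0)p=-(1+O(\sqrt\mu))J<0.$$

At the following iteration, both $-d^+$ and the unit trial residual equal $\ell^++O(\sqrt\mu\|\ell^+\|)$. The unit step is accepted, with $\lambda^+=\gamma+O(\sqrt\mu)$, and yields

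$$\ell_j^{++}=(1+O(\mu))\ell_j^+,\qquad p^{++}=-\lambda^+\nu^+=(\gamma+O(\sqrt\mu))J>0.$$

This gives $V^{++}=(1+O(\sqrt\mu))V^+$ and $R^{++}=(\gamma+O(\sqrt\mu))J^2/\|\ell^+\|^2$, which imply the stated bounds.

Finally, $p^{++}$ and $h^TF^{++}$ are $O(\sqrt\mu\|\ell^+\|)$. Hence $\beta^{++}=O(\mu)$ and $\chi^{++}=O(1)$. Every coordinate of $d^+$ is $O(1)$ times the corresponding coordinate of $F^{++}$, so $T^{++}=O(\mu)$. □

Part (2) describes the effect of the RMIL term: it restores the coordinates that the projection has just set to zero.

**Lemma 3.4.** *The model run is infinite. It satisfies $\alpha_k\in\{1,\rho\}$, $V_k\le V_0$, $\|d_k\|\le2\|F_k\|$ and $\|G_k\|=\Theta(V_k)$. In addition:*

1. *If $\kappa<1$, every state is calm or loaded, and $\beta_k,\chi_k,\lambda_k=O(1)$. If also $R_0>1$, then $R_k\le R_0$ for all $k$.*
2. *If $\kappa>1$, then $p_k=0$ exactly when the preceding step is short.*
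3. *There are $\Theta(\sqrt k)$ short steps among the first $k$, and $\log(1/V_k)=\Theta(\sqrt k)$. If $\kappa<1$, then for all large $k$,*
$$c_1\sqrt{\mu k}\le\log(1/V_k)\le c_2\sqrt{\mu k},$$
*where $c_1,c_2>0$ depend only on $\gamma$ and $\rho$.*

*Proof.* Initially $T=0$. Call a short step, together with the first two unit steps immediately after it, a *block*. The block ends earlier if another short step intervenes.

We apply Lemmas 3.2 and 3.3 inductively. After each step of a block, $V$ is at most $\theta_2=1-\min\{\kappa,1\}/2$ times its value before the block. A full block ends with $T=O(\mu^2)$. Every step outside a block therefore has $T\le\mu/8$ and does not increase $V$. Hence $V_k\le V_0$, and the induction continues indefinitely.

The bounds on $d_k$ and on the coefficients were obtained in the preceding proofs. For unit steps from positive states, $\|G_k\|=\Theta(V_k)$ follows from Lemma 3.1, $R\le4$ and (3.2). For the other steps it follows from the proof of Lemma 3.3. This also proves (2).

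*There are infinitely many short steps.* By (2.2), $V_k\to0$. If all late steps were unit steps, then $R_k\le4$ and (3.10) would give $\sum_k\lambda_k<\infty$. By (3.10) again, $V_k$ would stay away from zero, a contradiction.

*The size of $R$ when $\kappa<1$.* Consider a short step taken with $R=\hat R$, and the states after it, up to and including the one in which the next short step is taken.

If $\hat R\le1+\kappa/2$, the states produced by the block have

$$R\le(1-\kappa)(1+\kappa/2)+O(\sqrt\mu)\le1-\kappa/2.$$

A full block then ends in a stalling state. By Lemma 3.2(3), all the states considered have $R<1$.

If $\hat R>1+\kappa/2$, they all have

$$R\le\max\{(1-\kappa/2)\hat R,\ 1+\kappa/2\},$$

because a calm state accepts the unit step only if $R\le1+O(\sqrt\mu)$.

Thus $R_k<1$ for all large $k$. If $R_0>1$, the first step is short by (3.8), and the two cases give $R_k\le R_0$. This proves (1).

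*The time between short steps.* Let the $i$th short step be taken at iteration $k_i$, and put $W_i=V_{k_i}$. Take $i$ so large that $\sigma W_i\le\eta\sqrt\mu$ and, if $\kappa<1$, that $R_{k_i}<1$.

The block starting at $k_i$ is full. Indeed, $\Sigma=O(\sqrt\mu)$ in its positive states after the short step. For $\kappa<1$, the next two values of $\Gamma$ are at least $\kappa^2-O(\sqrt\mu)$ and $\kappa-O(\sqrt\mu)$. For $\kappa>1$, we use Lemma 3.3(2) and then (3.8). The block ends in a stalling state with $R_*\le R\le\theta_2$, where

$$R_*=(1-\kappa)/5\quad\text{if }\kappa<1,\qquad R_*=\gamma\eta^2/3\quad\text{if }\kappa>1.$$

From then until $k_{i+1}$, all states are stalling, and $R$ increases while staying below $1$. By (3.10), the sum of $\lambda\mu$ over these steps is at most $5\log(1/R_*)$. Hence there is $\theta_1>0$, independent of $i$, such that

$$\theta_1W_i\le V_k\le\theta_2W_i\qquad(k_i<k\le k_{i+1}). \tag{3.14}$$

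In a stalling state, $\Gamma=(1+O(\mu))(1-R)$. By (3.7), the unit step is accepted if $1-R\ge9\sigma V/\eta$, and rejected if $1-R\le\sigma V/4$. By (3.11), each accepted step multiplies $1-R$ by a number in $[1-5\mu,\ 1-\gamma\mu R_*/5]$. Therefore

$$k_{i+1}-k_i=\Theta\big(\mu^{-1}\log(1/W_i)\big).$$

By (3.14), $\log(1/W_i)=\Theta(i)$, and so $k_i=\Theta(i^2/\mu)$.

If $\kappa<1$, then $R_*$, $\theta_1$ and $\theta_2$ depend only on $\gamma$ and $\rho$. The numbers $\sigma$ and $\eta$ affect the bounds on $k_{i+1}-k_i$ only through additive terms independent of $i$. This proves (3). □

**Theorem 3.5.** *Let $\gamma\rho\ne1$ and let Assumption 3.1 hold. There is an open set $U\subset\Omega$ with*

$$\liminf_{t\to0}\frac{\operatorname{vol}\{z\in U:\|z-z^*\|\le t\}}{\operatorname{vol}\{z\in\Omega:\|z-z^*\|\le t\}}\ge2^{-r}$$

*such that Algorithm 2.1, applied to (1.2) from any $z_0\in U$, has the following properties.*

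1. *If $\gamma\rho<1$, no $x_k$ has a zero entry. If $\gamma\rho>1$, only $\Theta(\sqrt k)$ of the first $k$ signals have a zero entry.*
2. *Each of $\|x_k-x^*\|$, $\|F_k\|$ and $\|G_k\|$ is $\exp(-\Theta(\sqrt k))$. The stopping tests with tolerance $\epsilon$ are first met after $\Theta(\log^2(1/\epsilon))$ iterations.*
3. *If $\gamma\rho>1$, the variant with $d_k=-F_k$ has $\operatorname{supp}x_k=S$ for all large $k$ and converges linearly.*

*Proof.* Choose $t>0$ so that every point within distance $5t$ of $z^*$ lies in $\mathcal P$ and has $z_B>0$ and $x_S>0$. Let $U$ consist of the points $z_0>0$ with $\|z_0-z^*\|<t$ and $u_i\ne v_i$ for all $i$ that satisfy Assumption 3.2 with strict inequalities. This set is open.

The matrix $H_{BN}$ contains the block $-Q$, so it has full row rank. Hence $\eta>0$ for almost every $z_{0,N}$. At the start,

$$e_j^T\ell=\mu_j\big(e_j^T(z_0-z^*)-p_0e_j^Th\big).$$

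Thus Assumption 3.2(1) holds whenever $e_j^T(z_0-z^*)$ and $e_j^Th$ have opposite signs for every $j$. Since $h$ depends only on $z_{0,N}$, reflections in the vectors $e_j$ show that this happens for a fraction $2^{-r}$ of the feasible directions at $z^*$. Along each such direction, Assumption 3.2(2) holds strictly near $z^*$. Dominated convergence gives the density bound.

Let $z_0\in U$. By (2.2) and $\|d_k\|\le2\|F_k\|\le4\|z_k-z^*\|$, all iterates and trial points of the model run are within $5t$ of $z^*$. The model run is therefore the true run. For $i\notin S$, (3.1) gives $x_{k,i}=(p_k/p_0)x_{0,i}$. The map $(u,v)\mapsto u-v$ is injective on the span of $e_1,\dots,e_r,h$, so $\|x_k-x^*\|=\Theta(V_k)$. Claims (1) and (2) now follow from Lemma 3.4.

For the variant in (3), $T=0$ until the first short step. Such a step occurs by the argument in Lemma 3.4, and it gives $p=0$ as in (3.13). From then on, $F=\ell$ and $G=(I-Q)\ell$. Every unit step is accepted, with $\lambda=\gamma+O(\mu)$. Hence $p$ stays zero and $\|\ell^+\|\le(1-\gamma\mu/2)\|\ell\|$. This model run is the true run for the same reason as before. □

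The next theorem needs no condition on the starting point. Let $\mathcal F=\{z\in\Omega:z_N=0\}$ be the optimal face.

**Theorem 3.6.** *Under Assumption 3.1, there is a neighborhood $\mathcal N$ of $z^*$ with the following property. If four consecutive iterates $z_k,\dots,z_{k+3}$ of any infinite run lie in $\mathcal F\cap\mathcal N$, then $d_{k+1,N}=0$.*

*Proof.* Take $\mathcal N\subset\mathcal P$ small. On $\mathcal F\cap\mathcal N$ we have $F=(Q(z-z^*)_B,0)$. Therefore

$$\|F_{k+1}-F_k\|\le\mu\|z_{k+1}-z_k\|\le\gamma\mu\|d_k\|,$$

and so $\|w_{k+1}\|\le|\beta_{k+1}|\|d_k\|\le\gamma\mu\|F_{k+1}\|$.

The next unit trial point lies in $\mathcal P$ and has residual $F_{k+1}+O(\mu\|F_{k+1}\|)$. It is accepted, with $\lambda_{k+1}=\gamma+O(\mu)$, and

$$z_{k+2,N}=\max\{0,-\lambda_{k+1}d_{k+1,N}\}.$$

Hence $d_{k+1,N}\ge0$. The same argument one step later gives $d_{k+2,N}\ge0$.

On the other hand, $F_{k+2}-F_{k+1}=-\gamma MF_{k+1}+O(\mu^2\|F_{k+1}\|)$, so

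$$F_{k+2}^T(F_{k+2}-F_{k+1})\le\big(-\tfrac34\gamma\mu+O(\mu^2)\big)\|F_{k+1}\|^2<0.$$

Thus $\beta_{k+2}<0$. Since $d_{k+2,N}=\beta_{k+2}d_{k+1,N}$, both vectors vanish. □

On $\mathcal F\cap\mathcal N$ we always have $d_{j,N}=\beta_jd_{j-1,N}$. A run that enters this set along a direction with $d_N\ne0$ can therefore remain in it only if some $\beta_j$ is exactly zero.

## 4. Applications in sparse signal restoration

We now start from $x_0=A^Tb$, with $z_0=(\max\{x_0,0\},\max\{-x_0,0\})$, as in [1, Section 5]. This point need not be close to the solution.

Fix $\gamma\rho<1$, $\sigma>0$, and a sampling ratio $0<\delta\le7\bar\mu/8$. Fix $\xi\in\mathbb R^r$ and $\vartheta$ with

$$\sigma\|\xi\|\le\tfrac13,\qquad 0<\vartheta<\min_i|\xi_i|.$$

For the parameters of [1], $\gamma\rho=0.66$, and the first condition allows $\|\xi\|\le3333$.

Let $n\to\infty$ with $m/n\to\delta$. Let $A$ be uniformly distributed among the matrices with orthonormal rows, and let $S$ be any given set of $r$ indices. Put

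$$b=A_S\xi+\zeta,\qquad \tau=\delta\vartheta,$$

where the noise $\zeta$ is independent of $A$ and $\|\zeta\|\le\sqrt\delta\|\xi\|$. Let $\phi$ be the angle between $\xi$ and $\xi'=\xi-\vartheta\operatorname{sign}\xi$.

**Theorem 4.1.** *In this setting, the following statements hold together with probability at least $1-r\phi/\pi-o(1)$.*

1. *Problem (1.1) has a unique solution $x^*$, and its support is $S$.*
2. *No signal $x_k$ produced by Algorithm 2.1 has a zero entry. For all large $k$,*
$$\exp(-c_4\sqrt{\delta k})\le\|x_k-x^*\|\le\exp(-c_3\sqrt{\delta k}),$$
*where $c_3,c_4>0$ depend only on $\gamma$ and $\rho$.*
3. *From the same starting point, gradient projection $z\mapsto z-F(z)$ has support $S$ from its first step on, and converges linearly with factor at most $1-6\delta/7$.*

If the entries of $\xi$ have equal magnitude, then $\phi=0$. In general $\sin\phi\le\vartheta\sqrt r/\|\xi\|$, so the limiting probability bound tends to one as $\vartheta\to0$.

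*Proof.* We may assume $\xi>0$.

*The data.* We use Lévy's inequality [14, Theorem 5.1.4]. It states that a 1-Lipschitz function of a uniform unit vector in $\mathbb R^n$ deviates from its mean by more than $t$ with probability at most $2e^{-c_0nt^2}$, where $c_0>0$ is absolute.

For a fixed unit vector $y$, the number $\|Ay\|^2$ is distributed as the squared length of the first $m$ coordinates of a uniform unit vector. Given $\zeta$, the vector $A^T\zeta$ is uniform on a sphere of radius $\|\zeta\|$. Polarization and a union bound show that, with probability $1-o(1)$,

$$\max_{i,j}|(A^TA-\delta I)_{ij}|=o(1),\qquad \|A^T\zeta\|_\infty=o(1). \tag{4.1}$$

We work on this event. Then $Q=\delta I+o(1)$, $A_S^Tb=\delta\xi+o(1)$, and $\max_{i\notin S}|a_i^Tb|=o(1)$.

The vector supported on $S$ with

$$x_S^*=Q^{-1}(A_S^Tb-\tau\mathbf 1)=\xi'+o(1)>0$$

satisfies the optimality conditions of (1.1), strictly off $S$. Thus Assumption 3.1 holds with $\mu=8\delta/7$, which proves (1).

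*The starting point.* Since $Ax_0=b$, we have $(Hz_0)_B=A_S^Tb=z_{0,B}$. Hence $Mz_0=z_0$, and initially

$$h=\frac{z_0}{\|b\|},\qquad p_0=\|b\|,\qquad \ell=-Qx_S^*.$$

It follows that $V_0\le3\sqrt\mu\|\xi\|$, which gives Assumption 3.2(2). Assumption 3.2(1) becomes

$$(e_j^Tx_S^*)(e_j^TA_S^Tb)>0\qquad(j=1,\dots,r). \tag{4.2}$$

The law of $Q$ is invariant under orthogonal conjugation, so we may choose its eigenbasis to be uniformly distributed. For a uniform unit vector $e$, the probability that $(e^T\xi)(e^T\xi')\le0$ is $\phi/\pi$, and equality has probability zero. Hence (4.2) fails with probability at most $r\phi/\pi+o(1)$.

Assume (4.2). Then

$$R_0=\frac{\xi^T\xi'}{\|\xi'\|^2}+o(1)>1.$$

Given $A_S$ and $\zeta$, the vector $A_{S^c}^Tb$ is uniform on a sphere of radius at least $\sqrt{1-\mu}\,\|b\|>0$. Almost surely, $x_0$ therefore has no zero entry. As in Theorem 3.5, claim (2) will follow from Lemma 3.4 once we show that the model run is the true run and has $x_S>0$.

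*Late iterations.* The strict inequalities at $z^*$ have margins bounded below independently of $n$, and $\|I-H\|\le1$. So the radius $t$ in the proof of Theorem 3.5 can be chosen independently of $n$.

While $\|z_k-z^*\|>t$, (3.1) gives $\|\alpha_kd_k\|\ge\rho\mu t/3$. Since $\|z_0-z^*\|$ is bounded, (2.2) yields an integer $K$, independent of $n$, such that $\|z_k-z^*\|\le t$ for $k\ge K$. Only the iterations with $k<K$ remain to be checked.

*Early iterations.* Each of their iterates and trial points has the form

$$z=z^*+\psi z_0-(Px_S^*,0),\qquad P=\sum_{j=1}^rP_je_je_j^T, \tag{4.3}$$

in the block order $(B,N)$. By (3.3) and the lemmas above, $\psi$ is bounded and $2^{-K}\le P_j\le1$. At iterates, $\psi\ge((1-\kappa)/2)^K$.

Steps 2 and 3 show that $P_j$ is the value at $\mu_j$ of a polynomial that does not depend on $j$. Its degree and coefficients are bounded in terms of $K$, because $\beta_k,\chi_k,\lambda_k=O(1)$. Since $\mu_j=\delta+o(1)$, we obtain $P=P_1I+o(1)$.

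At an iterate, $R_k\le R_0$ gives

$$\psi\le\frac{\max_jP_j^2}{\min_jP_j}=P_1+o(1). \tag{4.4}$$

Passing to a trial point multiplies $\psi$ by $g_0\le1-\rho+O(\sqrt\mu)$ and $P_1$ by $g_1\ge1-2\mu$. Thus $\psi\le P_1+o(1)$ at trial points as well.

We can now check the three kinds of coordinates.

- For $i\notin S$, the coordinates $u_i,v_i$ are $o(1)$. Since $Ax-b=(\psi-1)b+A_S(I-P)x_S^*$, the corresponding entries of $Hz+c$ are $\tau+o(1)$ by (4.1).
- On $B$,
$$z_B-(Hz+c)_B=\big(I-(I-Q)P\big)x_S^*\ge\delta\xi'-o(1)>0.$$
- For $i\in S$, we have $v_i=0$. The corresponding entries of $Hz+c$ form the vector $2\tau\mathbf 1-(Hz+c)_B$. They are positive, since (4.4) gives
$$(Hz+c)_B=\psi\tau\mathbf 1+Q(\psi I-P)x_S^*\le(\tau+o(1))\mathbf 1.$$

Hence all these points lie in $\mathcal P$. At iterates we also have

$$x_S=z_B=\psi\delta\xi+(1-P_1)\xi'+o(1)>0.$$

This proves (2).

*Gradient projection.* Its model iterates are $z^*+(I-M)^k(z_0-z^*)$. For $k\ge1$, they have the form (4.3) with $\psi=0$ and $P=(I-Q)^k$. Here $P=(1-\delta)^kI+o(1)$ uniformly in $k$. The same three checks place them in $\mathcal P$, so they are the true iterates. They satisfy $z_N=0$ and $z_B=(I-P)x_S^*>0$. Since $\|I-Q\|\le1-6\delta/7$, claim (3) follows. □

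## 5. Conclusions

With initial steplength one, the global convergence theorem for the derivative-free RMIL method cannot be strengthened to finite support identification or to a linear rate. This remains so on strictly complementary sparse restoration problems with well-conditioned active columns. On the sets described in Theorems 3.5 and 4.1, the iteration count has exact order $\log^2(1/\epsilon)$. Raising $\gamma\rho$ above one does not remove the local obstruction, because the RMIL term restores the coordinates that the projection deletes.

The support can still be read off at no extra cost. Whenever $z_k$ is close enough to $z^*$, the point $z_k-F(z_k)$ lies on the optimal face and is positive on $B$.

We have not computed $\bar\mu$, so our theorems do not certify a particular sampling ratio such as $m/n=1/4$. They are asymptotic in the accuracy and do not contradict the moderate-accuracy experiments in [1]. The cases $s\ne1$ and $\gamma\rho=1$, and the rate from starting points that violate Assumption 3.2, remain open.

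## References

1. X. Fang, A derivative-free RMIL conjugate gradient method for constrained nonlinear systems of monotone equations, *AIMS Math.*, **10** (2025), 11656–11675.
2. M. A. T. Figueiredo, R. D. Nowak, S. J. Wright, Gradient projection for sparse reconstruction: application to compressed sensing and other inverse problems, *IEEE J. Sel. Top. Signal Process.*, **1** (2007), 586–597.
3. Y. Xiao, Q. Wang, Q. Hu, Non-smooth equations based method for $l_1$-norm problems with applications to compressed sensing, *Nonlinear Anal.*, **74** (2011), 3570–3577.
4. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Springer, 1998, 355–369.
5. Y. Xiao, H. Zhu, A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing, *J. Math. Anal. Appl.*, **405** (2013), 310–319.
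6. M. Rivaie, M. Mamat, L. W. June, I. Mohd, A new class of nonlinear conjugate gradient coefficients with global convergence properties, *Appl. Math. Comput.*, **218** (2012), 11323–11332.
7. Q. Li, D. H. Li, A class of derivative-free methods for large-scale nonlinear monotone equations, *IMA J. Numer. Anal.*, **31** (2011), 1625–1635.
8. J. V. Burke, J. J. Moré, On the identification of active constraints, *SIAM J. Numer. Anal.*, **25** (1988), 1197–1211.
9. E. T. Hale, W. Yin, Y. Zhang, Fixed-point continuation for $l_1$-minimization: methodology and convergence, *SIAM J. Optim.*, **19** (2008), 1107–1130.
10. J. Liang, J. Fadili, G. Peyré, Activity identification and local linear convergence of forward–backward-type methods, *SIAM J. Optim.*, **27** (2017), 408–437.
11. P. Tseng, On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.*, **60** (1995), 237–252.
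12. M. V. Solodov, P. Tseng, Modified projection-type methods for monotone variational inequalities, *SIAM J. Control Optim.*, **34** (1996), 1814–1830.
13. C. Poon, J. Liang, C.-B. Schönlieb, Local convergence properties of SAGA/Prox-SVRG and acceleration, *Proceedings of the 35th International Conference on Machine Learning*, 2018.
14. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
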